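\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,makecell}
\usepackage[margin=1.05in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\uu}{\underline{u}}
\newcommand{\uv}{\underline{v}}
\newcommand{\ua}{\underline{a}}

\begin{document}
\title[Decentralized gradient descent without strong convexity]
{On the sharp stepsize range of decentralized gradient descent without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi and Kim proved that decentralized gradient descent with stepsize $\alpha(t)=a/(t+w)^p$ converges for every $0<p\le1$ and suitable $a,w$, provided that the local costs are $L$-smooth and the total cost $f$ is strongly convex. We determine what remains true without strong convexity, keeping the local costs $L$-smooth and possibly nonconvex, with no bound on their gradients or their dissimilarity. Let $\beta<1$ be the contraction factor of the doubly stochastic mixing matrix and let $a_*=\sqrt{1-\beta}/(2L)$. The gradient of $f$ at the averaged iterate tends to zero on all problems with $f$ bounded below if and only if $p>1/2$, or $p=1/2$ and $a\le a_*$. The same range is necessary and sufficient for convergence of the cost to its minimum when $f$ is convex and has a minimizer. If in addition the set of minimizers is bounded, $a_*$ is replaced by $\sqrt2\,a_*$. For $f$ bounded below, a non-increasing and non-summable stepsize works for all values of $L$ if and only if $\alpha(t)=o(t^{-1/2})$. We also show that, from a common initial point, the best worst-case bound that non-increasing stepsizes can give for the smallest squared gradient norm in $T$ iterations has order $T^{-1/2}$.
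\end{abstract}

\maketitle

\section{Introduction}

In decentralized optimization, $m$ agents connected by a network cooperate to solve
\begin{equation}\label{prob}
\min_{x\in\R^d}\ f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where agent $i$ has access only to the local cost $f_i$. The simplest method for this problem is the decentralized gradient descent (DGD) of Nedi\'c and Ozdaglar \cite{NO},
\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t)).
\end{equation}
Since the local gradients need not vanish at a minimizer of $f$, exact convergence in general requires a diminishing stepsize.

Most analyses of \eqref{dgd} control the local gradients through an assumption on the individual costs. Yuan--Ling--Yin \cite{YLY} assume that each $f_i$ is convex. For nonconvex costs and diminishing stepsizes, Zeng--Yin \cite{ZY} assume bounded gradients. Lian et al.\ \cite{Lian} and Koloskova et al.\ \cite{Kol} assume bounded dissimilarity, for instance $\frac1m\sum_i\|\nabla f_i\|^2\le\zeta^2+P\|\nabla f\|^2$. With exact gradients, \cite{Kol} then gives $\min_{t\le T}\|\nabla f(\bar x(t))\|^2=O(T^{-2/3})$ for the averaged iterate $\bar x(t)$.

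Choi and Kim \cite{CK} assume nothing about the local costs except $L$-smoothness. They show that if the total cost is $\mu$-strongly convex, then the stepsize $\alpha(t)=a/(t+w)^p$ gives the rate $O(t^{-p})$ for every $p\in(0,1]$ and suitable $a$ and $w$. Their argument needs $\alpha(0)$ to be at most of order $\mu(1-\beta)/L^2$, and a two-agent example shows that this order is necessary for constant stepsizes. The range was refined by Choi \cite{C}, again for strongly convex $f$. It becomes empty as $\mu\to0$, so these works do not say which diminishing stepsizes can be used without strong convexity.

Some negative results are known. For the pair $f_{1,2}(x)=\pm x^2/2$ the iterates diverge with any constant stepsize (see \cite{Chang}), although every point is then a minimizer of $f\equiv0$. Hong--Zeng--Zhang--Sun \cite{HZZS} show divergence with a diminishing stepsize, using local gradients that are not globally Lipschitz.

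In this work we keep the assumption of \cite{CK} on the local costs and find exactly which of the stepsizes $a/(t+w)^p$ survive under three weaker assumptions on the total cost. For $p<1/2$, strong convexity cannot be replaced even by coercivity together with an everywhere positive definite Hessian. For $p>1/2$, it is enough that $f$ is bounded below. For the commonly used exponent $p=1/2$, the answer depends on $a$ but not on $w$, and the critical values are
\begin{equation}\label{astar}
a_*:=\frac{\sqrt{1-\beta}}{2L}\qquad\text{and}\qquad\sqrt2\,a_*,
\end{equation}
as shown in Table \ref{tab}. Above $a_*$, the disagreement between the agents can push their average uphill forever. We also characterize the non-increasing stepsizes that work for all smooth problems with $f$ bounded below, and we prove that the rate $T^{-2/3}$ deteriorates to exactly $T^{-1/2}$ for non-increasing stepsizes when bounded dissimilarity is dropped. These limitations belong to the algorithm \eqref{dgd}. Gradient tracking methods do not have them (see, e.g., \cite{XKK}).

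\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
&Total cost&\makecell{Local costs,\\besides smoothness}&Stepsize&Conclusion\\ \hline
\cite{ZY}&nonconvex&bounded gradients&$0<p\le1$&stationarity\\ \hline
\cite{Kol}&bounded below&bounded dissimilarity&constant, tuned to $T$&stationarity\\ \hline
\cite{CK}&strongly convex&none&$0<p\le1$, suitable $a,w$&rate $O(t^{-p})$\\ \hline
Here&\makecell{convex, $X_*\neq\emptyset$\\bounded}&none&\makecell{iff $p>\frac12$, or\\$p=\frac12$, $a\le\sqrt2a_*$}&$\mathrm{dist}(x_i(t),X_*)\to0$\\ \hline
Here&convex, $X_*\ne\emptyset$&none&\makecell{iff $p>\frac12$, or\\$p=\frac12$, $a\le a_*$}&$f(\bar x(t))\to\min f$\\ \hline
Here&bounded below&none&\makecell{iff $p>\frac12$, or\\$p=\frac12$, $a\le a_*$}&$\nabla f(\bar x(t))\to0$\\ \hline
\end{tabular}
\vspace{0.15cm}
\caption{Results for DGD with nonconvex local costs. Here $X_*$ is the set of minimizers of $f$. The word ``iff'' refers to validity of the conclusion on all problems of the class with given $L$ and $\beta$, for $0<p\le1$.}\label{tab}
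\end{table}

Section \ref{sec2} contains the assumptions and the main results. Section \ref{sec3} gives the sequential estimates, and Section \ref{sec4} uses them to prove convergence. The counterexamples are constructed in Section \ref{sec5}. Section \ref{sec6} treats the optimal rate. An elementary lemma on sequences is proved in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $z_+=\max\{z,0\}$. The letter $C$ denotes a positive constant that is independent of $t$ and may change from line to line. We sometimes omit the argument $t$, but never the argument $t+1$.

\section{Preliminaries and Main Results}\label{sec2}

The following assumptions are in force throughout the paper.

\begin{ass}\label{A1}
Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz on $\R^d$.
\end{ass}

\begin{ass}\label{A2}
The total cost is bounded below: $f_*:=\inf f>-\infty$.
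\end{ass}

\begin{ass}\label{A3}
The matrix $W=(w_{ij})$ is doubly stochastic, and the spectral norm of $W-\frac1m\mathbf 1\mathbf 1^T$ is at most $\beta\in[0,1)$.
\end{ass}

The local costs may be unbounded below. By a \emph{problem} we mean a choice of costs, mixing matrix and initial points satisfying these assumptions. All stepsizes are positive. We set $\bar x(t)=\frac1m\sum_ix_i(t)$ and
\[
\tau(t)=\sum_{s=0}^{t-1}\alpha(s),\qquad
E(t)=\Big(\frac1m\sum_{i=1}^m\|x_i(t)-\bar x(t)\|^2\Big)^{1/2},\qquad
D(z)=\Big(\frac1m\sum_{i=1}^m\|\nabla f_i(z)\|^2\Big)^{1/2}.
\]
Thus $E(t)$ is the consensus error.

\subsection{Main results}

Convergence is governed by the product $\alpha(t)\tau(t)$. For $\gamma>0$ we consider the condition
\begin{equation}\label{H}
\tau(t)\to\infty\qquad\text{and}\qquad
\alpha(t)\tau(t)\le\frac{2\gamma(1-\beta)}{L^2}\quad\text{for all large }t.
\end{equation}
It does not require the stepsize to be monotone.

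\begin{thm}\label{T1}
Suppose that \eqref{H} holds.
\begin{enumerate}
\item If $\gamma\le1/4$, then $f(\bar x(t))$ is bounded, $\nabla f(\bar x(t))\to0$ and $E(t)\to0$. If $\gamma<1/4$, then moreover $f(\bar x(t))$ converges and $\sum_t\alpha(t)\|\nabla f(\bar x(t))\|^2<\infty$.
\item If $\gamma\le1/4$ and $f$ is convex and has a minimizer, then $f(\bar x(t))\to f_*$.
\item If $\gamma\le1/2$ and $f$ is convex with a nonempty bounded set $X_*$ of minimizers, then $E(t)\to0$ and $\mathrm{dist}(x_i(t),X_*)\to0$ for every $i$.
\end{enumerate}
\end{thm}

The next theorem shows that none of the three constants can be increased.

\begin{thm}\label{T2}
Fix $L>0$ and $\beta\in[0,1)$. Let $\{\alpha(t)\}$ be bounded and put $\ua=\liminf_{t\to\infty}\sqrt t\,\alpha(t)\in[0,\infty]$. In each case below there is a problem with two agents and a common initial point that has the stated properties.
\begin{enumerate}
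\item If $\ua>a_*$, there is a problem on $\R^2$ with $f(\bar x(t))\to\infty$ and $\limsup_t\|\nabla f(\bar x(t))\|=\infty$.
\item If $\alpha(t)=a/\sqrt{t+w}$ with $w\ge1$ and $a>a_*$, there is a problem on $\R^4$ in which $f$ is convex and has a minimizer, but $f(\bar x(t))\to\infty$.
\item If $\ua>\sqrt2\,a_*$, there is a problem on $\R^2$ with total cost $f(x,y)=\ep(\sqrt{1+x^2}+\sqrt{1+y^2})$, for some $\ep>0$, in which $\|\bar x(t)\|\to\infty$.
\end{enumerate}
\end{thm}

For the stepsizes of \cite{CK} this gives a complete answer, including the endpoints.

\begin{cor}\label{cor}
Fix $L$ and $\beta$, and let $\alpha(t)=a/(t+w)^p$ with $a>0$, $w\ge1$ and $0<p\le1$. Each conclusion in the last three rows of Table \ref{tab} holds on all problems of its class if and only if $(p,a)$ lies in the range stated there.
\end{cor}

\begin{proof}
If $p>1/2$, then $\alpha(t)\tau(t)\to0$, so \eqref{H} holds for every $\gamma>0$. If $p=1/2$, then $\tau(t)\le2a\sqrt{t+w}$, so \eqref{H} holds with
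\begin{equation}\label{gam}
\gamma=\frac{a^2L^2}{1-\beta}=\frac{a^2}{4a_*^2},
\end{equation}
and $\ua=a$. Theorems \ref{T1} and \ref{T2} settle these two cases. If $p<1/2$, then $\ua=\infty$, and parts (1) and (3) of Theorem \ref{T2} refute all three conclusions.
\end{proof}

If the stepsize is chosen without knowledge of $L$, the exact condition is the following one. For non-increasing stepsizes it is strictly weaker than the classical condition $\sum_t\alpha(t)^2<\infty$.

\begin{thm}\label{T3}
Let $\{\alpha(t)\}$ be non-increasing with $\sum_t\alpha(t)=\infty$.
\begin{enumerate}
\item If $\sqrt t\,\alpha(t)\to0$, then on every problem, whatever the values of $L$ and $\beta$, the cost $f(\bar x(t))$ converges, $\nabla f(\bar x(t))\to0$ and $E(t)\to0$.
\item Otherwise, for every $\beta\in[0,1)$ there are $L>0$ and a problem on $\R^2$ with two agents such that $f(\bar x(t))\to\infty$ and $\limsup_t\|\nabla f(\bar x(t))\|=\infty$.
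\end{enumerate}
\end{thm}

Finally, we consider a finite number of iterations.

\begin{thm}\label{T4}
Let $T\ge1/(1-\beta)$ be an integer and let $\Delta>0$. Consider the problems in which all agents start at a point $x_0$ with $f(x_0)-f_*\le\Delta$.
\begin{enumerate}
\item With the stepsize $\alpha(t)\equiv a_*/\sqrt T$, every such problem satisfies
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla f(\bar x(t))\|^2\le\frac{4L\Delta}{\sqrt{(1-\beta)T}}+\frac{2D(x_0)^2}{(1-\beta)T}.
\]
\item For every non-increasing stepsize there is such a problem on $\R^3$, with two agents, convex $f$ and $D(x_0)^2\le L\Delta$, for which
\[
\min_{0\le t\le T}\|\nabla f(\bar x(t))\|^2\ge\frac{L\Delta}{32\sqrt{(1-\beta)T}}.
\]
\end{enumerate}
\end{thm}

On the class $D(x_0)^2\le L\Delta$ the two bounds agree up to an absolute constant. In part (2) the stepsize may depend on $T,L,\beta,\Delta$ and may be arbitrarily large.

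\section{Sequential Estimates}\label{sec3}

We use the abbreviations
\[
F(t)=f(\bar x(t))-f_*,\qquad G(t)=\|\nabla f(\bar x(t))\|,\qquad
\bar g(t)=\frac1m\sum_{i=1}^m\nabla f_i(x_i(t)),\qquad g(t)=\|\bar g(t)\|.
\]
Averaging \eqref{dgd} and using Assumption \ref{A1}, we have
\begin{equation}\label{avg}
\bar x(t+1)=\bar x(t)-\alpha(t)\bar g(t),\qquad\|\bar g(t)-\nabla f(\bar x(t))\|\le LE(t).
\end{equation}
The first estimate below is \cite[Lemma 3.2]{CK} with an arbitrary reference point in place of the minimizer. The other two are standard.

\begin{lem}
For every $z\in\R^d$ and $t\ge0$,
\begin{align}
E(t+1)&\le(\beta+L\alpha)E+\alpha\big(D(z)+L\|\bar x-z\|\big),\label{cons}\\
F(t+1)&\le F-\alpha\Big(1-\frac{L\alpha}2\Big)g^2+\alpha LEg,\label{des1}\\
F(t+1)&\le F-\frac\alpha2\big(G^2+(1-L\alpha)g^2-L^2E^2\big).\label{des2}
\end{align}
\end{lem}

\begin{proof}
Subtracting the mean is an orthogonal projection. Hence Assumption \ref{A3} gives
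$E(t+1)\le\beta E+\alpha(\frac1m\sum_i\|\nabla f_i(x_i)\|^2)^{1/2}$.
The last square root is at most $D(z)+L\|\bar x-z\|+LE$, which proves \eqref{cons}. Since $f$ is $L$-smooth,
\[
F(t+1)\le F-\alpha\langle\nabla f(\bar x),\bar g\rangle+\frac{L\alpha^2}2g^2.
\]
By \eqref{avg}, the inner product is at least $g^2-LEg$, and also at least $\frac12(G^2+g^2-L^2E^2)$. This proves \eqref{des1} and \eqref{des2}.
\end{proof}

The iterates need not be bounded in our setting, so we compare the consensus error with a radius $r(t)$ that may grow. Both the leading constant and the summable effect of the remainder in the next lemma are needed for the endpoint cases.

\begin{lem}\label{Lcons}
Suppose that \eqref{H} holds. Let $z\in\R^d$ and $r(t)>0$ satisfy, for all large $t$,
\[
r(t+1)\ge(1-L\alpha(t))\,r(t),\qquad D(z)+L\|\bar x(t)-z\|\le Lr(t).
\]
Then for all large $t$,
\begin{equation}\label{Esharp}
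LE(t)\le\Big(2\gamma+\frac C{\tau(t)}\Big)\frac{r(t)}{\tau(t)}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{H}, for large $t$ we have $\alpha\le C/\tau$ and $\tau(t+1)/\tau\le1+C/\tau^2$. Put $y=L\tau E/r$. Then \eqref{cons} gives
\[
y(t+1)\le\frac{\tau(t+1)}{\tau\,(1-L\alpha)}\big((\beta+L\alpha)y+L^2\alpha\tau\big)
\le\beta y+2\gamma(1-\beta)+\frac{C(1+y)}\tau.
\]
Since $\beta<1$ and $\tau\to\infty$, the sequence $y$ is bounded. Therefore $Y=\tau\,(y-2\gamma)_+$ satisfies $Y(t+1)\le(1+C/\tau^2)(\beta Y+C)$, so it is bounded too. This is \eqref{Esharp}.
\end{proof}

We also need two well-known facts about sequences (cf.\ \cite{RS,BT}), which are proved in the appendix.

\begin{lem}\label{Lseq}
Let $y,z,h$ be nonnegative sequences.
\begin{enumerate}
\item[(a)] If $y(t+1)\le(1+h(t))y(t)-z(t)$ for all large $t$ and $\sum h<\infty$, then $y$ is bounded and $\sum z<\infty$.
\item[(b)] If $y(t+1)\le y(t)+Ch(t)$ for all large $t$, $h(t)\to0$, $\sum h=\infty$ and $\sum hy<\infty$, then $y(t)\to0$.
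\end{enumerate}
\end{lem}

Under \eqref{H}, comparison with the increments of $\log\tau$ and of $1/\tau$ shows that
\begin{equation}\label{sums}
\sum_{t\ge1}\frac{\alpha(t)}{\tau(t)}=\infty,\qquad\sum_{t\ge1}\frac{\alpha(t)}{\tau(t)^2}<\infty.
\end{equation}

\section{Convergence Analysis}\label{sec4}

In this section we prove Theorem \ref{T1}. We first explain the constant $1/4$. Let $r$ be the length of the path of $\bar x$, and regard $\tau$ as time, so that $r'=g$. To leading order, \eqref{des1} and \eqref{Esharp} say that $F'\le-(r')^2+2\gamma\,r'\,r/\tau$. Hardy's inequality $\|r/\tau\|_{L^2}\le2\|r'\|_{L^2}$ \cite{HLP} suggests that the first term dominates exactly when $4\gamma\le1$. The proof below adapts the classical proof of that inequality by completing a square.

\begin{proof}[Proof of Theorem \ref{T1}(1)]
For $t\ge1$ define
\[
r(t)=1+\frac{D(\bar x(0))}L+\sum_{s=0}^{t-1}\alpha(s)g(s),\qquad
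q(t)=\frac{r(t)}{\tau(t)},\qquad V(t)=F(t)+\gamma\,\frac{r(t)^2}{\tau(t)}.
\]
Lemma \ref{Lcons} applies with $z=\bar x(0)$. Since $r(t+1)=r+\alpha g$,
\[
\frac{r(t+1)^2}{\tau(t+1)}-\frac{r^2}\tau
=\frac{2\alpha rg+\alpha^2g^2}{\tau(t+1)}-\frac{\alpha r^2}{\tau\,\tau(t+1)}
\le\alpha\Big(2qg-q^2+\frac\alpha\tau(g^2+q^2)\Big).
\]
We combine this with \eqref{des1}, \eqref{Esharp} and $\alpha\le C/\tau$. For large $t$ we obtain
\begin{align*}
V(t+1)-V&\le\alpha\Big(-g^2+4\gamma qg-\gamma q^2+\frac C\tau(g^2+q^2)\Big)\\
&=\alpha\Big(-(g-2\gamma q)^2-\gamma(1-4\gamma)q^2+\frac C\tau(g^2+q^2)\Big).
\end{align*}
Now $g^2\le2(g-2\gamma q)^2+8\gamma^2q^2$ and $\gamma q^2\le V/\tau$. Hence, for large $t$,
\begin{equation}\label{lyap}
V(t+1)\le\Big(1+\frac{C\alpha}{\tau^2}\Big)V-\frac\alpha2(g-2\gamma q)^2-\gamma(1-4\gamma)\alpha q^2.
\end{equation}

Let $\gamma\le1/4$. By \eqref{sums} and Lemma \ref{Lseq}(a), $V$ is bounded and $\sum\alpha(g-2\gamma q)^2<\infty$. In particular $F$ is bounded, $q=O(\tau^{-1/2})$, and $E\le Cq\to0$.

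Since $G^2\le2LF$ and $|g-G|\le LE$, the sequences $G$ and $g$ are bounded, and $|G(t+1)-G|\le L\alpha g\le C\alpha$. Fix $\ep>0$ and put $y=(G-\ep)_+^2$. Then $y(t+1)\le y+C\alpha$. For large $t$ we also have $y\le(g-2\gamma q)^2$, because $q$ and $E$ tend to zero. Lemma \ref{Lseq}(b) with $h=\alpha$ gives $y\to0$. As $\ep$ is arbitrary, $G\to0$.

If $\gamma<1/4$, then \eqref{lyap} also gives $\sum\alpha q^2<\infty$. Therefore $\sum\alpha g^2$, $\sum\alpha E^2$ and $\sum\alpha G^2$ are finite. By \eqref{des2}, $F(t+1)\le F+\alpha L^2E^2/2$ for large $t$, so the nonnegative sequence $F$ converges.
\end{proof}

For a convex total cost we use the distance to a minimizer in place of the path length.

\begin{lem}\label{Lconv}
Suppose that \eqref{H} holds for some $\gamma>0$ and that $f$ is convex with a minimizer $x_*$. Put $\rho(t)=\|\bar x(t)-x_*\|$. Then
\[
\rho(t)=O(\tau(t)^{2\gamma}),\qquad E(t)=O(\tau(t)^{2\gamma-1}),\qquad
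\sum_{t\ge1}\frac{\alpha(t)F(t)}{\tau(t)^{4\gamma}}<\infty.
\]
\end{lem}

\begin{proof}
Choose $t_0\ge1$ such that $L\alpha(t)\le1$ for $t\ge t_0$. Convexity and smoothness give $\langle\nabla f(\bar x),\bar x-x_*\rangle\ge F+G^2/(2L)$. Thus $\|\bar x-\alpha\nabla f(\bar x)-x_*\|^2\le\rho^2-2\alpha F$, and by \eqref{avg},
\begin{equation}\label{dist}
\rho(t+1)\le\sqrt{\rho^2-2\alpha F}+\alpha LE\qquad(t\ge t_0).
\end{equation}
Put $K=1+D(x_*)/L$ and define
\[
r(t_0)=K+\rho(t_0),\qquad r(t+1)=r-\frac{\alpha F}r+\alpha LE.
\]
If $r>\rho$, then $\sqrt{\rho^2-2\alpha F}\le\rho-\alpha F/r$. By induction, $r(t)\ge K+\rho(t)$ for all $t\ge t_0$. Also $F\le L\rho^2/2\le Lr^2$, so $r(t+1)\ge(1-L\alpha)r$. Lemma \ref{Lcons} with $z=x_*$ now gives, for large $t$,
\[
r(t+1)\le\Big(1+\frac{2\gamma\alpha}\tau+\frac{C\alpha}{\tau^2}\Big)r-\frac{\alpha F}r.
\]
Since $(\tau(t+1)/\tau)^{2\gamma}=1+2\gamma\alpha/\tau+O(\alpha^2/\tau^2)$, the sequence $y=r/\tau^{2\gamma}$ satisfies
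\[
y(t+1)\le\Big(1+\frac{C\alpha}{\tau^2}\Big)y-\frac{\alpha F}{r\,\tau(t+1)^{2\gamma}}.
\]
The three assertions follow from Lemma \ref{Lseq}(a) and \eqref{Esharp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(2) and (3)]
Condition \eqref{H} remains true if $\gamma$ is increased, so we may take $\gamma=1/4$ in (2) and $\gamma=1/2$ in (3). Put $h=\alpha/\tau$.

For (2), Lemma \ref{Lconv} gives $\sum hF<\infty$ and $E^2\le C/\tau$. By \eqref{des2}, $F(t+1)\le F+Ch$ for large $t$. Hence $F\to0$ by Lemma \ref{Lseq}(b).

For (3), recall that all sublevel sets of a convex function with a nonempty bounded set of minimizers are bounded. For $\ep>0$, let $R_\ep$ be the radius of a ball around $x_*$ containing $\{f\le f_*+\ep\}$. Convexity gives
\begin{equation}\label{coer}
G\ge\frac F\rho\ge\frac\ep{R_\ep}\qquad\text{whenever }F\ge\ep.
\end{equation}
In particular $\rho\le R_1(1+F)$. Put $y=\rho/\tau$. By Lemma \ref{Lconv} and \eqref{sums}, $\sum hy<\infty$ and $E$ is bounded. By \eqref{dist}, $y(t+1)\le y+Ch$. Thus $y\to0$ by Lemma \ref{Lseq}(b). It follows that $\alpha\rho\to0$, and \eqref{cons} with $z=x_*$ yields $E\to0$.

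Fix $\ep>0$. For large $t$, \eqref{des2} and \eqref{coer} give $F(t+1)\le F-\alpha\ep^2/(4R_\ep^2)$ if $F\ge\ep$, and $F(t+1)\le2\ep$ if $F<\ep$. Since $\sum\alpha=\infty$, we get $\limsup F\le2\ep$. Hence $F\to0$, and compactness of the sublevel sets gives $\mathrm{dist}(\bar x(t),X_*)\to0$. Together with $E\to0$, this proves (3).
\end{proof}

\begin{rem}
In the situation of Theorem \ref{T1}(3), let $\alpha(t)=a/(t+w)^p$ with $p<1$, and suppose that $f$ is strongly convex in a neighborhood of $x_*$. Then the rate $O(t^{-p})$ of \cite{CK} is recovered. Indeed, $\rho\to0$, so \eqref{cons} gives $E=O(\alpha)$. Then \eqref{avg} gives $\rho(t+1)\le(1-c\alpha)\rho+C\alpha^2$ for some $c>0$ and large $t$. Since $\alpha/\alpha(t+1)=1+o(\alpha)$, the ratio $\rho/\alpha$ is bounded. The total cost in Theorem \ref{T2}(3) is strongly convex on every bounded set, so the range of stepsizes is sharp for this statement as well.
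\end{rem}

\section{Sharpness of the range of the stepsize}\label{sec5}

As in \cite[Section 4.1]{CK}, we use two agents whose costs contain quadratic terms of opposite signs. We place these terms so that the agents disagree in one coordinate while their average moves in another. For $\delta>0$ and a function $\Phi:\R\to\R$ with derivative $\phi$, let
\begin{equation}\label{ex}
W=\frac12\begin{pmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{pmatrix},\qquad
f_1(x,y)=\Phi(x)+\delta xy,\qquad f_2(x,y)=\Phi(x)-\delta xy.
\end{equation}
The total cost is $\Phi(x)$. If $\phi$ is $\ep$-Lipschitz, the local costs are $(\delta+\ep)$-smooth. Let both agents start at $(u(0),0)$. Substitution in \eqref{dgd} shows that agents 1 and 2 are at $(u(t),-v(t))$ and $(u(t),v(t))$, where $v(0)=0$ and
\begin{equation}\label{sys}
u(t+1)=u+\alpha\,(\delta v-\phi(u)),\qquad v(t+1)=\beta v+\alpha\delta u.
\end{equation}
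In particular $f(\bar x(t))=\Phi(u(t))$ and $G(t)=|\phi(u(t))|$. We call $(\uu,\uv)$ a \emph{subsolution} for $\phi$ if it satisfies the two relations in \eqref{sys} with $\le$ in place of $=$.

\subsection{Three lemmas}

\begin{lem}\label{Lcomp}
Let $\phi$ be $\ep$-Lipschitz, where $\ep\alpha(t)\le1$ for all $t$. Let $(u,v)$ solve \eqref{sys} with a function $\tilde\phi\le\phi$ in place of $\phi$, and let $(\uu,\uv)$ be a subsolution for $\phi$ for $t_0\le t<t_1$. If $\uu\le u$ and $\uv\le v$ at time $t_0$, then the same holds for $t_0\le t\le t_1$.
\end{lem}

\begin{proof}
The map $x\mapsto x-\alpha\phi(x)$ is non-decreasing. Hence both right-hand sides in \eqref{sys} are non-decreasing in $u$ and $v$, and the claim follows by induction.
\end{proof}

The second lemma converts an unbounded cost into an unbounded gradient. We insert steep descents into $\Phi$, located so that an iterate lands on the steepest point of each.

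\begin{lem}\label{Lcliff}
Let $\phi$ be bounded and $\ep$-Lipschitz, where $\ep\alpha(t)\le1$ for all $t$. Suppose that $\phi=0$ on $(-\infty,0]$, that $\Phi(x)\to\infty$ as $x\to\infty$, and that $u(t)\to\infty$. Then there is a $2\ep$-smooth function $\tilde\Phi$, bounded below, such that the solution $\tilde u$ for $\tilde\Phi'$ with the same initial point satisfies
\[
\tilde\Phi(\tilde u(t))\to\infty,\qquad\limsup_{t\to\infty}|\tilde\Phi'(\tilde u(t))|=\infty.
\]
\end{lem}

\begin{proof}
Let $\psi_{k,c}(x)=(k-\ep|x-c|)_+$, whose integral is $k^2/\ep$. Put $\phi_0=\phi$ and $t_0=0$. We choose centers $c_k$ and increasing times $t_k$ such that the solution $u_k$ for $\phi_k=\phi_{k-1}-\psi_{k,c_k}$ satisfies $u_k(t_k)=c_k$.

Suppose that this has been done up to the index $k-1$. Take $c'$ so large that the half-line $I=[c'-k/\ep,\infty)$ contains none of the points $u_{k-1}(t)$ with $t\le t_{k-1}$, meets none of the earlier supports, and satisfies
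\begin{equation}\label{budget}
\Phi\ge2\sum_{j=1}^k\frac{j^2}\ep\qquad\text{on }I.
\end{equation}
For $c\ge c'$ let $u^c$ be the solution for $\phi_{k-1}-\psi_{k,c}$. It agrees with $u_{k-1}$ up to time $t_{k-1}$. By Lemma \ref{Lcomp}, $u^{c'}\ge u$, so there is $t_k>t_{k-1}$ with $u^{c'}(t_k)>c'$. For all sufficiently large $c$ we have $u^c(t_k)=u_{k-1}(t_k)<c$. Since $u^c(t_k)$ is continuous in $c$, there is $c_k>c'$ with $u^{c_k}(t_k)=c_k$. This completes the choice.

Define $\tilde\Phi(x)=\Phi(x)-\sum_k\int_{-\infty}^x\psi_{k,c_k}$. The supports are disjoint, so $\tilde\Phi$ is $2\ep$-smooth. It equals $\Phi$ to the left of the first support, and from there on it is at least $\Phi/2$ by \eqref{budget}. Hence it is bounded below and tends to infinity as $x\to\infty$. Lemma \ref{Lcomp} gives $\tilde u\ge u$, so $\tilde\Phi(\tilde u(t))\to\infty$. Finally, $\tilde u$ agrees with $u_k$ up to time $t_k$, so $\tilde\Phi'(\tilde u(t_k))=\phi(c_k)-k\to-\infty$.
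\end{proof}

The third lemma gives polynomial growth for the perturbed linear system
\begin{equation}\label{pert}
u(t+1)=u+\alpha\,(\delta v-e_1(t)),\qquad v(t+1)=\beta v+\alpha\,(\delta u-e_2(t)),\qquad v(0)=0.
\end{equation}

\begin{lem}\label{Lpow}
Let $0<\theta<\ua^2\delta^2/(1-\beta)$. There are $b>0$, $\eta\in(0,1]$, $t_0\ge1$ and an initial value $u(0)>0$ such that the following hold with $\uu(t)=t^\theta$ and $\uv(t)=b\,t^{\theta-1/2}$.
\begin{enumerate}
\item[(i)] For $t\ge t_0$,
\[
\uu(t+1)\le\uu+\alpha\,(\delta\uv-\eta t^{\theta-1/2}),\qquad
\uv(t+1)\le\beta\uv+\alpha\,(\delta\uu-\eta).
\]
\item[(ii)] If $e_1,e_2\le1$ at all times, the solution of \eqref{pert} satisfies $u(t_0)\ge\uu(t_0)$ and $v(t_0)\ge\uv(t_0)$.
\item[(iii)] If in addition $e_1(t)\le\eta t^{\theta-1/2}$ and $e_2(t)\le\eta$ for $t\ge t_0$, then $u(t)\ge t^\theta$ for $t\ge t_0$.
\end{enumerate}
\end{lem}

\begin{proof}
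Fix $a\in(0,\ua)$ with $\theta<a^2\delta^2/(1-\beta)$. We can then choose $b$ and $\eta$ so that
\[
\theta<a(\delta b-\eta),\qquad(1-\beta)b<a\delta.
\]
We have $\uu(t+1)-\uu(t)=(\theta+o(1))t^{\theta-1}$ and $\uv(t+1)-\beta\uv(t)=((1-\beta)b+o(1))t^{\theta-1/2}$. Since $\alpha(t)\ge a/\sqrt t$ for large $t$, (i) holds for a suitable $t_0$.

The coefficients of $u$ and $v$ in \eqref{pert} are nonnegative. Hence the solution in (ii) is bounded below by the solution with $e_1=e_2=1$. At time $t_0\ge1$, both components of the latter are affine functions of $u(0)$ with positive slope. So (ii) holds if $u(0)$ is large. Part (iii) follows from (i) and (ii) by induction.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}[Proof of (1)]
Since $\ua>a_*$, there are $\delta<L$ and $\theta\in(\frac14,\frac12)$ with $\theta<\ua^2\delta^2/(1-\beta)$. Take $\eta$, $t_0$ and $u(0)$ from Lemma \ref{Lpow}, and set
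\[
\ep=\min\Big\{\eta,\ \frac{L-\delta}2,\ \frac1{\sup_t\alpha(t)}\Big\},\qquad\kappa=\frac1{2\theta}-1\in(0,1).
\]
Let $\phi(x)=\ep\min\{x,x^{-\kappa}\}$ for $x>0$ and $\phi(x)=0$ for $x\le0$. This function is $\ep$-Lipschitz and lies between $0$ and $1$. Its primitive tends to infinity because $\kappa<1$, and this is where $\theta>1/4$ is used.

Since $\phi(t^\theta)=\ep t^{\theta-1/2}$ for $t\ge1$, Lemma \ref{Lpow}(i) shows that $(\uu,\uv)$ is a subsolution for $t\ge t_0$. Lemma \ref{Lpow}(ii) and Lemma \ref{Lcomp} give $u(t)\ge t^\theta$ for $t\ge t_0$. We now apply Lemma \ref{Lcliff} and use $\tilde\Phi$ in \eqref{ex}. The local costs are $L$-smooth because $\delta+2\ep\le L$.
\end{proof}

\begin{proof}[Proof of (2)]
We couple two copies of \eqref{sys} that grow at different rates. Let $\gamma>1/4$ be given by \eqref{gam}. Choose $\gamma'$ and a real number $n>0$ with
\[
\tfrac14<\gamma'<\min\{\gamma,\tfrac12\},\qquad\tfrac12-\gamma'<n(\gamma-\gamma')<\gamma'.
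\]
Next choose $\theta\in(\gamma',\gamma)$ close to $\gamma$ and $\theta'\in(0,\gamma')$ close to $\gamma'$, so that
\begin{equation}\label{expo}
n(\theta-\gamma')>\tfrac12-\theta',\qquad n(\gamma-\theta')<\theta'.
\end{equation}
Define $\delta'>0$ by $a^2\delta'^2/(1-\beta)=\gamma'$, and take $\delta\in(\delta',L)$ with $a^2\delta^2/(1-\beta)>\theta$. Let $\chi(z)=\int_0^z\min\{1,\xi_+\}\,d\xi$. For $0<\ep\le\min\{1,(L-\delta)/2\}$ put
\[
f(x,x')=\ep n\int_0^1\lambda^{n-1}\chi(x'-\lambda x)\,d\lambda,\qquad
f_{1,2}(x,y,x',y')=f(x,x')\pm(\delta xy+\delta'x'y').
\]
The function $f$ is convex, $2\ep$-smooth and nonnegative, and it vanishes at the origin. The local costs are therefore $L$-smooth. Moreover,
\begin{equation}\label{partials}
\partial_xf\le0,\qquad0\le\partial_{x'}f\le\ep,\qquad
\partial_{x'}f\le\ep\,(x'_+/x)^n\quad\text{if }x>0.
\end{equation}
With $W$ as in \eqref{ex}, the agents are at $(u,\mp v,u',\mp v')$. The pair $(u,v)$ solves \eqref{pert} with $e_1=\partial_xf(u,u')$ and $e_2=0$. The pair $(u',v')$ solves it with $\delta'$ in place of $\delta$, $e_1=\partial_{x'}f(u,u')$ and $e_2=0$. We take $u(0)$ and $u'(0)$ from Lemma \ref{Lpow}, applied to $(\delta,\theta)$ and $(\delta',\theta')$ respectively. They do not depend on $\ep$.

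Since $\partial_xf\le0$, we have $u(t)\ge u(0)$ for all $t$. Together with Lemma \ref{Lpow}(iii), this gives $u(t)\ge t^\theta/C$ for $t\ge1$. Since $\partial_{x'}f\ge0$, the sequence $u'$ is at most the corresponding solution with $e_1=0$. That solution is $O(t^{\gamma'})$, by Lemma \ref{Lconv} applied to the $\delta'$-smooth costs $\pm\delta'x'y'$. Thus \eqref{partials} and \eqref{expo} give
\[
\partial_{x'}f(u(t),u'(t))\le C\ep\,t^{-n(\theta-\gamma')}\le C\ep\,t^{\theta'-1/2}\qquad(t\ge1),
\]
with $C$ independent of $\ep$. We fix $\ep$ so small that Lemma \ref{Lpow}(iii) applies to $(u',v')$. Then $u'(t)\ge t^{\theta'}$ for large $t$. Lemma \ref{Lconv}, applied to the whole problem, gives $u(t)\le Ct^\gamma$.

If $1\le x'\le2x$, we restrict the integral defining $f$ to $\lambda\le x'/(2x)$ and use $\chi(z)\ge z-\frac12$. This gives $f(x,x')\ge\frac\ep2(x'-1)(x'/(2x))^n$. By the monotonicity in \eqref{partials}, for large $t$,
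\[
f(u(t),u'(t))\ge f(Ct^\gamma,t^{\theta'})\ge C^{-1}t^{\theta'-n(\gamma-\theta')}.
\]
The right-hand side tends to infinity by \eqref{expo}.
\end{proof}

\begin{proof}[Proof of (3)]
Since $\ua>\sqrt2\,a_*$, Lemma \ref{Lpow} applies with $\theta=1/2$ and some $\delta<L$. Let $\ep=\min\{\eta,L-\delta\}$, let $f$ be as in the statement, and put $f_{1,2}=f\pm\delta xy$. These costs are $L$-smooth. The function $\phi(x)=\ep x/\sqrt{1+x^2}$ is odd, so with $W$ as in \eqref{ex} the agents are again at $(u,\mp v)$. The pair $(u,v)$ solves \eqref{pert} with $e_1=\phi(u)\le\eta$ and $e_2=\phi(v)\le\eta$. By Lemma \ref{Lpow}(iii), $u(t)\ge\sqrt t$ for large $t$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

If $\alpha(t)=o(t^{-1/2})$, then $\tau(t)=o(t^{1/2})$ and $\alpha(t)\tau(t)\to0$. So part (1) follows from Theorem \ref{T1}(1).

In part (2), the quantity $\sqrt t\,\alpha(t)$ may be bounded away from zero only along a very sparse sequence of times, and Lemma \ref{Lpow} is not available. Instead we let $\Phi$ alternate between descents and ascents. A long, shallow descent carries the average far from the origin. There the disagreement is strong enough to push it up to twice its previous height.

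\begin{proof}[Proof of (2)]
Choose $\delta$ so that
\begin{equation}\label{good}
\delta^2\,T\alpha(T)^2\ge60
\end{equation}
for infinitely many integers $T$. Since $\alpha$ is non-increasing, this also implies $\sum\alpha^2=\infty$. Put $\ep=1/\alpha(0)$ and $u(0)=1$. Every function $\phi$ below is $\ep$-Lipschitz, satisfies $|\phi|\le\ep$ and vanishes on $(-\infty,1]$. Its primitive is normalized by $\Phi(1)=1$.

If $b\ge1$ and $\phi(b)=0$, the constant pair $(b,0)$ is a subsolution. Lemma \ref{Lcomp} therefore has the following consequences. We always have $u\ge1$ and $v\ge0$. Once $u\ge b$, this remains true at all later times. If moreover $\phi=0$ on $[b,\infty)$, then from that time on $u(t+1)\ge u(t)+\delta^2\alpha(t)^2$ for $t\ge1$, because $v(t)\ge\delta\alpha(t-1)$. In that case $u(t)\to\infty$.

We construct functions $\phi_k$ supported in $[1,b_k]$ whose solutions $(u_k,v_k)$ satisfy $u_k(t)\to\infty$. We start with $\phi_0=0$ and $b_0=1$. Given $\phi_k$, put $H_k=\Phi_k(b_k)$, which will be at least $1$, and fix $t_1$ with $u_k(t_1)\ge b_k+1$. For $T$ satisfying \eqref{good}, set
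\[
U=\Big(\frac{H_kT\alpha(T)}{12}\Big)^{1/2},\qquad\sigma=\frac{H_k}{2U}=\frac{6U}{T\alpha(T)}.
\]
Along these values of $T$ we have $U\to\infty$ and $\sigma\to0$. We fix one so large that
\[
T\ge\max\{12,2t_1\},\qquad5\sigma\le\ep,\qquad U\ge8+\max_{t\le t_1}u_k(t).
\]
Put $b_{k+1}=2U$. Let $\phi_{k+1}$ be the continuous function that equals
\[
\phi_k\ \text{on }(-\infty,b_k],\qquad-\sigma\ \text{on }[b_k+1,U],\qquad
4\sigma\ \text{on }[U+1,2U-1],\qquad0\ \text{on }[2U,\infty),
\]
and is affine on the three remaining intervals. The integral of its negative part over $[b_k,b_{k+1}]$ is at most $\sigma U=H_k/2$. Hence
\begin{equation}\label{height}
\Phi_{k+1}\ge\frac{H_k}2\ \text{ on }[b_k,b_{k+1}],\qquad
H_{k+1}\ge H_k-\sigma U+4\sigma(U-2)\ge2H_k.
\end{equation}

We check that $u_{k+1}(t)\to\infty$. Since $\phi_{k+1}\le\phi_k$ on $(-\infty,U]$, the pair $(u_k,v_k)$ is a subsolution for $\phi_{k+1}$ up to time $t_1$. Thus $u_{k+1}(t_1)\ge b_k+1$. For $t_1\le t\le T$ define
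\[
\uu(t)=b_k+1+(t-t_1)\sigma\alpha(T),\qquad
\uv(t_1)=0,\qquad\uv(t)=\delta\alpha(T)\,\uu(t-1)\quad(t>t_1).
\]
Since $\alpha(t)\ge\alpha(T)$, this pair is a subsolution provided that $\delta\uv-\phi_{k+1}(\uu)\ge\sigma$. The inequality is clear when $\uu(t)\le U$. If $\uu(t)>U$, then $t>t_1$ and $\uu(t-1)\ge U-6U/T\ge U/2$. By \eqref{good},
\[
\delta\uv(t)\ge\frac{\delta^2\alpha(T)U}2=\frac{\delta^2T\alpha(T)^2}{12}\,\sigma\ge5\sigma,
\]
while $\phi_{k+1}(\uu(t))\le4\sigma$. Lemma \ref{Lcomp} now gives $u_{k+1}(T)\ge\uu(T)\ge3U>b_{k+1}$. Hence $u_{k+1}(t)\to\infty$, which completes the induction.

Let $\phi=\lim_k\phi_k$. Its solution $u$ agrees with $u_k$ up to the first time it exceeds $b_k$. After that time it stays in $[b_k,\infty)$, because $\phi(b_k)=0$. Since $b_{k+1}>2b_k$, we get $u(t)\to\infty$. By \eqref{height}, $\Phi(x)\to\infty$ as $x\to\infty$. Lemma \ref{Lcliff} gives the required problem, with $L=\delta+2\ep$.
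\end{proof}

\begin{rem}
Theorems \ref{T2}(1) and \ref{T3}(2) are not peculiar to two agents. Consider the ring of $m\ge3$ agents with weights $\frac14,\frac12,\frac14$, for which $\beta=\cos^2(\pi/m)$. The unit vectors $\omega_i=(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)$ have sum zero and satisfy $\sum_jw_{ij}\omega_j=\beta\omega_i$. With $f_i(x,y)=\Phi(x)+\delta x\langle\omega_i,y\rangle$ and $y\in\R^2$, agent $i$ is at $(u,-v\omega_i)$, where $(u,v)$ again solves \eqref{sys}.
\end{rem}

\section{The optimal rate for non-increasing stepsizes}\label{sec6}

\begin{proof}[Proof of Theorem \ref{T4}(1)]
The stepsize satisfies $L^2\alpha^2T=(1-\beta)/4$ and $L\alpha\le(1-\beta)/2$. Put $\Gamma=\sum_{t<T}g(t)^2$. For $t\le T$ we have $\|\bar x(t)-x_0\|\le\alpha\sqrt{T\Gamma}$. Since $E(0)=0$, \eqref{cons} gives
\[
E(t)\le\frac{2\alpha}{1-\beta}\big(D(x_0)+L\alpha\sqrt{T\Gamma}\big),
\qquad\text{and so}\qquad
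L^2\sum_{t<T}E(t)^2\le\frac{2D(x_0)^2}{1-\beta}+\frac\Gamma2.
\]
Summing \eqref{des2} and using $1-L\alpha\ge1/2$, we obtain
\[
\sum_{t<T}G(t)^2+\frac\Gamma2\le\frac{2\Delta}\alpha+\frac{2D(x_0)^2}{1-\beta}+\frac\Gamma2.
\]
Cancelling $\Gamma/2$ and dividing by $T$ gives the result.
\end{proof}

The example for the lower bound has two parts. One coordinate keeps the gradient large while $\tau(t)$ is small. If $\tau(t)$ becomes large, the disagreement has by then pushed another coordinate far past its minimizer.

\begin{proof}[Proof of Theorem \ref{T4}(2)]
Set
\[
\delta=\frac L2,\qquad\ell=\frac{4\sqrt{(1-\beta)T}}L,\qquad\sigma=\Big(\frac\Delta{8\ell}\Big)^{1/2}.
\]
For $j\in\{2,6\}$, let $\phi_j$ be the continuous function that equals $-\sigma$ on $(-\infty,(j-1)\sigma\ell]$, equals $\sigma$ on $[(j+1)\sigma\ell,\infty)$, and is affine in between. Its Lipschitz constant is $1/\ell\le L/4$. Its primitive $\Phi_j$ with $\Phi_j(0)=0$ is convex and bounded below by $-j\sigma^2\ell$. Take $W$ from \eqref{ex}, $x_0=0$, and
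\[
f_{1,2}(x,y,z)=\Phi_2(x)+\Phi_6(z)\pm(\delta x+\sigma)y.
\]
These costs are $L$-smooth, $f(0)-f_*\le8\sigma^2\ell=\Delta$, and $D(0)^2=3\sigma^2\le L\Delta$. The agents are at $(u,\mp v,z)$, where
\[
u(t+1)=u+\alpha(\delta v-\phi_2(u)),\qquad v(t+1)=\beta v+\alpha(\delta u+\sigma),\qquad z(t+1)=z-\alpha\phi_6(z).
\]
Since $\sigma^2=L\Delta/(32\sqrt{(1-\beta)T})$, it suffices to show that $G(t)\ge\sigma$ for all $t\le T$.

Let $t_*$ be the first $t<T$ with $\alpha(t)<\ell/(2T)$, and let $t_*=T$ if there is none. We claim that
\begin{equation}\label{inv}
u(t)\ge\sigma\tau(t),\qquad\delta v(t)\ge2\sigma\min\{1,\tau(t)/\ell\}\qquad(0\le t\le t_*).
\end{equation}
This is true for $t=0$. Suppose that it holds at some $t<t_*$. Since $\delta^2\alpha\ge\delta^2\ell/(2T)=2(1-\beta)/\ell$ and $\delta\ge2/\ell$,
\[
\delta v(t+1)\ge2\sigma\Big(\beta\min\Big\{1,\frac\tau\ell\Big\}+(1-\beta)\frac\tau\ell+\frac\alpha\ell\Big)
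\ge2\sigma\min\Big\{1,\frac{\tau(t+1)}\ell\Big\}.
\]
For the bound on $u(t+1)$ there are three cases. If $t=0$, then $u(1)=\sigma\alpha(0)$. If $\tau(t)\ge\ell$, then $\delta v-\phi_2(u)\ge\sigma$. If $t\ge1$ and $\tau(t)<\ell$, then $\alpha(t)\le\alpha(0)<\ell$. The map $x\mapsto x-\alpha\phi_2(x)$ is then non-decreasing, so $u(t+1)\ge\sigma\tau-\alpha\phi_2(\sigma\tau)=\sigma\tau(t+1)$. This proves \eqref{inv}.

Now let $t\le T$. If $\tau(t)\le5\ell$, then $z(t)=\sigma\tau(t)$ and $\phi_6(z(t))=-\sigma$, so $G(t)\ge\sigma$.

Suppose that $\tau(t)>5\ell$. If $t\le t_*$, then $u(t)\ge5\sigma\ell$ by \eqref{inv}. If $t>t_*$, monotonicity of the stepsize gives $\tau(t)-\tau(t_*)\le\ell/2$, so $u(t_*)\ge\frac92\sigma\ell$. As long as $u$ and $v$ are nonnegative, the next step keeps $v$ nonnegative and lowers $u$ by at most $\sigma\alpha$. By induction, $u(t)\ge4\sigma\ell$. In both cases $\phi_2(u(t))=\sigma$, so again $G(t)\ge\sigma$.
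\end{proof}

\section{Conclusion}

For smooth local costs, the strong convexity assumed in \cite{CK} is what makes the exponents $p<1/2$ admissible. Without it, the stepsize must decay at least as fast as $t^{-1/2}$, with the exact critical constants \eqref{astar}. Within the smaller of the two ranges, a lower bound on the total cost already guarantees stationarity and consensus. The constants describe the worst case over networks with a given $\beta$, and a particular network may allow a larger range. The lower bounds in Theorems \ref{T3} and \ref{T4} use monotonicity of the stepsize, and we do not claim them for other schedules.

\appendix
\section{Proof of Lemma \ref{Lseq}}

(a) Let the inequality hold for $t\ge t_0$, and put $P(t)=\prod_{s=t_0}^{t-1}(1+h(s))$. This sequence is bounded, and
\[
\frac{y(t+1)}{P(t+1)}\le\frac{y(t)}{P(t)}-\frac{z(t)}{P(t+1)}.
\]
Summing over $t$ proves both assertions.

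(b) Suppose that $y(t)\ge2\ep$ for some $\ep>0$ and arbitrarily large $t$. For such a $t$, let $t'\le t$ be the smallest index with $C\sum_{s=t'}^{t-1}h(s)\le\ep$. Since $\sum h=\infty$, we have $t'\to\infty$ as $t\to\infty$. For large $t$ it follows that $y(s)\ge\ep$ for $t'\le s\le t$, and that
\[
\sum_{s=t'}^{t-1}h(s)\ge\frac\ep C-h(t'-1)\ge\frac\ep{2C}.
\]
Hence $\sum_{s\ge t'}h(s)y(s)\ge\ep^2/(2C)$ for arbitrarily large $t'$. This contradicts $\sum hy<\infty$. \qed

\begin{thebibliography}{99}

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, Gradient convergence in gradient methods with errors, SIAM J. Optim. 10 (2000), 627--642.

\bibitem{Chang} T.-H. Chang, M. Hong, H.-T. Wai, X. Zhang and S. Lu, Distributed learning in the nonconvex world: from batch data to streaming and beyond, IEEE Signal Process. Mag. 37 (2020), no. 3, 26--38.

\bibitem{C} W. Choi, A tight bound on the stepsize of the decentralized gradient descent, arXiv:2303.05755.

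\bibitem{CK} W. Choi and J. Kim, On the convergence of decentralized gradient descent with diminishing stepsize, revisited, arXiv:2203.09079.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, Inequalities, 2nd ed., Cambridge University Press, 1952.

\bibitem{HZZS} M. Hong, S. Zeng, J. Zhang and H. Sun, On the divergence of decentralized non-convex optimization, arXiv:2006.11662.

\bibitem{Kol} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, A unified theory of decentralized SGD with changing topology and local updates, Proc. ICML, 2020.

\bibitem{Lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu, Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent, Proc. NeurIPS, 2017.

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, IEEE Trans. Automat. Control 54 (2009), 48--61.

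\bibitem{RS} H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in Optimizing Methods in Statistics, Academic Press, 1971, 233--257.

\bibitem{XKK} R. Xin, U. A. Khan and S. Kar, An improved convergence analysis for decentralized online stochastic non-convex optimization, IEEE Trans. Signal Process. 69 (2021), 1842--1858.

\bibitem{YLY} K. Yuan, Q. Ling and W. Yin, On the convergence of decentralized gradient descent, SIAM J. Optim. 26 (2016), 1835--1854.

\bibitem{ZY} J. Zeng and W. Yin, On nonconvex decentralized gradient descent, IEEE Trans. Signal Process. 66 (2018), 2834--2848.

\end{thebibliography}
\end{document}
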